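\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\fF}{\mathfrak F}
\newcommand{\dd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Error Exponents for Output Regulation of Non-Resonant Linear Stochastic Systems from One Sampled Output}
\author{Claude}
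\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a non-resonant linear stochastic system with direct feedthrough, driven by a scalar Brownian motion, can be regulated when only the exogenous signal and the samples of one scalar output, taken with period $\eps$, are available. Under a rank condition on the diffusion matrix we construct a stabilising regulator whose steady-state error vanishes with $\eps$. If the noise does not disappear identically from the measured output, the low-order time-averaged $L^p$ norms of the error are at most $\eps^{1/2-\gamma}$, for any prescribed $\gamma>0$. The exponent $1/2$ is optimal under the analogous condition on the controlled output. The mean-square error behaves differently. If the control does not enter the diffusion term and the diffusion coefficient of the measurement has a non-degenerate zero at steady state, no solution of the regulation problem has a root-mean-square exponent above $3/8$. For an explicit open class of planar systems of this kind with constant references, the optimal exponent is exactly $3/8$, and a second output raises it to $1/2$.
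\end{abstract}

\section{Introduction}
Output regulation asks for a controller that stabilises a plant and makes its output follow, or reject, the signals produced by an exogenous system. For deterministic linear plants the theory is classical \cite{Davison,Francis}.

Mellone and Scarciotti \cite{MS} extended the problem to linear It\^o equations in which the state, the control and the exogenous signal enter both the drift and the diffusion. Their exact regulators use the Brownian motion, so they introduced approximate regulators which estimate its increments from samples taken with period $\eps$. Their output-feedback result, \cite[Theorem 3]{MS}, states that the steady-state error tends to zero with $\eps$. Besides non-resonance, it needs two independent measured outputs, a diffusion coefficient of one of them that stays away from zero \cite[Assumption 7]{MS}, and the existence of gains for which the loop is stable and the observer converges \cite[Assumption 8]{MS}. It gives no rate. The estimation of the increments was later applied to nonlinear systems with measured state \cite{MS2}. More recent work treats mean-square stabilisation from samples of the full state \cite{CC} and adaptive regulation under additive noise \cite{LW}. We know of no earlier result on the best accuracy attainable in the output-feedback problem of \cite{MS}.

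This paper determines that accuracy, at the level of exponents, for a single sampled output $y=Hx$. Let $F$ be the matrix that multiplies the state in the diffusion term. For non-resonant systems with direct feedthrough our contributions are the following.

1) If $(H,F^2)$ is observable, the approximate problem is solvable with one output and without excitation or convergence hypotheses. If, moreover, the noise does not vanish identically from $y$, the error is at most $\eps^{1/2-\gamma}$ in the time-averaged $L^p$ norm for all small $p$. Under the same condition on the controlled output, not even samples of the full state give a better exponent (Theorem~\ref{th:main}). Non-resonance by itself guarantees only moments of small order.

2) Suppose that the control does not enter the diffusion term and that the diffusion coefficient of $y$ has a non-degenerate zero at steady state. Then every solution of the problem has $L^p$ error at least $\eps^{1/4+1/(4p)+\gamma}$ (Theorem~\ref{th:fold}). In particular, the exponent $1/2$ is unattainable for $p>1$.

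3) For an open class of such systems in the plane, with constant references, our regulator matches this bound in mean square. The optimal exponent is $3/8$ (Theorem~\ref{th:plane}).

The rank condition is generic and checkable, but it does not follow from the hypotheses of \cite{MS}. We also measure errors by moments, whereas \cite{MS} uses almost sure limits.

Several of our tools have earlier origins. It is known in filtering that the quadratic variation of an observation carries information about the state \cite{JL,CKX}. Iterated covariations appear in \cite{BMMRT}. Quadratic variation tests are used in \cite{FP} to choose between the branches of a non-injective observation, and the qualitative question of when a filter becomes exact is studied in \cite{vH}. Our observers estimate the Brownian increments as in \cite{MS}. Lemma~\ref{le:incr} is an elementary form of Norris' lemma \cite{Norris}, and the notation $\prec$ is borrowed from \cite{EKY}. The main new steps are the error bound for a bank of observers selected by quadratic variation (Lemma~\ref{le:fine}) and the reflection argument of Lemma~\ref{le:refl}.

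Section~\ref{sec:pre} sets up the framework. Section~\ref{sec:of} states and solves the approximate problem. Section~\ref{sec:ms} treats the mean-square error. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes.

\textbf{Notation.} $W_t$ is a scalar Brownian motion with filtration $\fF_t$, and $t_k=k\eps$. The letter $c$ denotes positive constants, independent of $\eps$, which may change from line to line. The projection of $\R$ onto $[-a,a]$ is $\sat_a$. For a process $a_t\ge0$ we set $\av{a}=\limsup_{T\to\infty}T^{-1}\int_0^TE\,a_t\,dt$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\eps^N)$ for every $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\eps^{-a}Y$ w.o.p.\ for every $a>0$. These statements are uniform in all parameters, so polynomially many of them (in $1/\eps$) hold simultaneously. For deterministic $Y\ge\eps^c$, bounds $\|X\|_{L^q}\le c_qY$ for all $q$ imply $X\prec Y$. Conversely, $X\prec Y$ implies $\|X\|_{L^q}=O(\eps^{-a}Y)$ for all $a,q$, provided the moments of $X$ are polynomially bounded.

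\section{Preliminaries}\label{sec:pre}
We deal with the system
\begin{equation}\label{eq:sys}
\begin{aligned}
dx_t&=(Ax_t+Bu_t+P\omega)dt+(Fx_t+Gu_t+R\omega)dW_t,\qquad \dot\omega=S\omega,\\
e_t&=Cx_t+Du_t+Q\omega,\qquad y_t=Hx_t,
\end{aligned}
\end{equation}
where $x_t\in\R^n$, $n\ge2$, $\omega\in\R^\nu$, the signals $u,e,y$ are scalar, and $x_0,\omega_0$ are deterministic. As in \cite{MS}, the regulator knows $\omega$. Let $\xi=(x,\omega)$ and $|\xi|=|x|+|\omega|$.

\begin{assumption}\label{as:S}
$S$ is diagonalisable and has imaginary spectrum.
\end{assumption}
We choose coordinates in which $S$ is skew-symmetric.

\begin{assumption}[Non-resonance]\label{as:nr}
$D\ne0$, and the fundamental matrix $\Phi_t$ of $dz=A_\pi z\,dt+F_\pi z\,dW$, with $A_\pi=A-BC/D$ and $F_\pi=F-GC/D$, tends to zero exponentially almost surely.
\end{assumption}

\begin{remark}
For $D\neq0$ this is the non-resonance condition of \cite{MS}. The version stated there for relative degree $r\ge1$ and $G=0$ is never satisfied, because $CA^{r-1}$ annihilates both matrices of the corresponding equation.
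\end{remark}

\begin{assumption}\label{as:rank}
The rows $H,HF^2,\dots,HF^{2(n-1)}$ are linearly independent.
\end{assumption}
This implies that $(H,F)$ is observable and, if $n=2$, that $\tr F\ne0$.

We call $p\in(0,2]$ \emph{stable} if $E\|\Phi_t\|^p$ decays exponentially. Under Assumption~\ref{as:nr} all small $p$ are stable. Indeed, the Furstenberg--Kesten theorem gives $E\log\|\Phi_T\|<0$ for some $T$. Hence $E\|\Phi_T\|^p<1$ for small $p$, and submultiplicativity gives the decay.

Set $\cK\xi=-(Cx+Q\omega)/D$, so that $e=D(u-\cK\xi)$. The \emph{ideal trajectory} $\xi^*=(x^*,\omega)$ is the solution of \eqref{eq:sys} with $u=\cK\xi^*$. We write its equation as $d\xi^*=\cA\xi^*dt+\cF\xi^*dW$ and put
\[
\sigma^*(\xi)=Fx+G\cK\xi+R\omega,\qquad v^*(\xi)=H\sigma^*(\xi).
\]
Assumptions~\ref{as:S} and~\ref{as:nr} are in force throughout.

\begin{lemma}\label{le:iss}
Let $p$ be stable. For every $T>0$ and every adapted input,
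\begin{equation}\label{eq:iss}
E|x_T|^p\le2E\|\Phi_T\|^p|x_0|^p+c_T|\omega_0|^p+c_TE\Big(\int_0^Te^2dt\Big)^{p/2}.
\end{equation}
Moreover, $\sup_tE|\xi^*_t|^p<\infty$ and
\begin{equation}\label{eq:iss2}
\limsup_{t\to\infty}E\sup_{[t,t+1]}|x-x^*|^p\le c\limsup_{t\to\infty}E\sup_{[t,t+1]}|e|^p,
\end{equation}
whenever the expectations on the right are all finite. If in addition $p=2$, then $\av{|x-x^*|^2}\le c\av{e^2}$.
\end{lemma}
\begin{proof}
Both $x$ and $x-x^*$ solve the equation of Assumption~\ref{as:nr} with forcing terms bounded by $f$, where $f=c(|e|+|\omega_0|)$ and $f=c|e|$, respectively. Let $z$ be the forced response from $z_0=0$. Gronwall's lemma, applied to the forcing cut off at a stopping time $\tau\le T$, gives $E\sup_{[0,\tau]}|z|^2\le c_TE\int_0^\tau f^2$. By Lenglart's inequality \cite[Proposition IV.4.7]{RY}, $E\sup_{[0,T]}|z|^p\le c_TE(\int_0^Tf^2)^{p/2}$. This proves \eqref{eq:iss}. The other claims follow by iterating over intervals of a length $T$ with $2E\|\Phi_T\|^p<1$.
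\end{proof}

The next notion takes the place of a uniform lower bound on the diffusion coefficient.

\begin{definition}\label{de:exc}
For a row $L$, let $\mathcal U_L$ be the largest subspace of $\ker(L\sigma^*)$ which is invariant under $\cA$ and $\cF$. We say that $L$ is \emph{excited} by $\omega_0$ if $\mathcal U_L$ contains no vector $(x,\omega_0)$.
\end{definition}
Equivalently, there is no $x_0$ for which the diffusion coefficient of $Lx^*$ is identically zero. Zero crossings are allowed.

\begin{lemma}\label{le:small}
If $L$ is excited by $\omega_0$, then $\av{\one\{|L\sigma^*(\xi^*)|\le\mu\}}=O(\mu^a)$ as $\mu\to0$, for some $a>0$.
\end{lemma}
\begin{proof}
Call a family of sets $Z_\mu$ \emph{thin} if $\av{\one\{\xi^*\in Z_\mu\}}$ is bounded by a positive power of $\mu$ for small $\mu$. By Lemma~\ref{le:iss}, $\{|\xi|>\mu^{-1/20}\}$ is thin. For a row $f$, consider the following subsets of $\{|\xi|\le\mu^{-1/20}\}$:
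\[
Z^1=\{|f\xi|\le\mu,\ |f\cF\xi|>\mu^{1/20}\},\qquad
Z^2=\{|f\xi|,|f\cF\xi|,|f\cF^2\xi|\le\mu,\ |f\cA\xi|>\mu^{1/20}\}.
\]
Let $N=\lfloor\mu^{-1/100}\rfloor$ and $\sqrt\mu\le s\le N\sqrt\mu$. Starting from $\xi\in Z^1$, we have $f\xi^*_s=f\xi+f\cF\xi\,W_s$ up to a term of $L^2$ norm at most $cs\mu^{-1/20}$. Starting from $\xi\in Z^2$, we have $f\xi_s^*=s\,f\cA\xi$ up to a term of $L^2$ norm at most $c(\mu+s^{3/2}\mu^{-1/20})$. In both cases Chebyshev's inequality (at level $s\mu^{-1/10}$ in the first) gives $\PP(|f\xi^*_s|\le\mu)\le\mu^{1/20}$ for small $\mu$.

Thus, on a grid of $N$ times with spacing $\sqrt\mu$, a visit to $Z^i$ is followed by another with conditional probability at most $1/2$. The expected number of visits is at most $2$, so $\av{\one\{\xi^*\in Z^i\}}\le2/N$.

Outside a thin family, $|f\xi|\le\mu$ therefore implies that $|f\cF\xi|$, then $|f\cF^2\xi|$, and then $|f\cA\xi|$ are bounded by positive powers of $\mu$. By induction the same holds for $|fM\xi|$, for all products $M$ of at most $n+\nu$ factors $\cA,\cF$. For $f=L\sigma^*$ this bounds the distance from $\xi$ to $\mathcal U_L$ by a power of $\mu$. But the projection of $\mathcal U_L$ on the $\omega$-space is $S$-invariant and does not contain $\omega_0$, so $\omega(t)$ stays at a constant positive distance from it. Hence $\{|f\xi|\le\mu\}$ is thin.
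\end{proof}

For a function $f$ on $I=[t,t+\ell^2]$, let $\dd_{\ell,N}f(t)\in\R^N$ be the vector of its increments over $N$ equal subintervals, divided by $\ell$. Then
\begin{equation}\label{eq:triv}
|\dd_{\ell,N}f(t)|\le2\sqrt N\ell^{-1}\max|f|,
\end{equation}
the maximum being over the partition points. We abbreviate $\dd_{\alpha,\alpha^{-2}}$ to $\dd_\alpha$.

\begin{lemma}\label{le:incr}
Let $df=a\,dt+b\,dW$ on $I$ and let $b^\circ$ be $\fF_t$-measurable, with $\sup_I|b|+|b^\circ|\prec\eps^{-c}$. Let $N$ lie between two positive powers of $1/\eps$, and let $\dd=\dd_{\ell,N}$. Then
\begin{gather}
\sup_I|f-f_t|\prec\ell^2\sup_I|a|+\ell\big(\sup_I|b|+\eps\big),\label{eq:i1}\\
|\dd f-b^\circ\dd W|\prec\Xi:=\ell N^{-1/2}\sup_I|a|+\sup_I|b-b^\circ|+\eps,\qquad |\dd W|=1+O_\prec(N^{-1/2}),\label{eq:i2}\\
|b^\circ|\prec\sqrt N\ell^{-1}\sup_I|f|+\Xi.\label{eq:i3}
\end{gather}
\end{lemma}
\begin{proof}
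The exponential martingale inequality gives $\PP(\sup_I|\int b\,dW|>L\mu\ell,\ \sup_I|b|\le\mu)\le2e^{-L^2/2}$. Summing over dyadic $\mu\in[\eps,\eps^{-c-1}]$ proves \eqref{eq:i1}. Applying \eqref{eq:i1} to $f-b^\circ W$ on each subinterval gives the first part of \eqref{eq:i2}. The second holds because $|\dd W|^2$ is the mean of $N$ independent squared standard normal variables. Finally, \eqref{eq:i3} follows from \eqref{eq:triv} and \eqref{eq:i2}.
\end{proof}

\section{Approximate Output-Feedback Problem}\label{sec:of}
A \emph{sampled regulator} with period $\eps$ produces a locally bounded input $u_t$ which is a Borel function of $t$, $\omega_0$ and the samples $y_{t_k}$ with $t_k\le t$. It may be nonlinear and have unlimited memory.

\begin{problem}\label{pr}
Find sampled regulators, one for each small $\eps$, such that the following conditions hold for some stable $p$ and all $x_0,\omega_0$.

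\textbf{(S)} $E\sup_{[t,t+1]}(|x|+|u|)^p\le c\,(e^{-t/c}|x_0|^p+|\omega_0|^p)$ for all $t\ge0$.

\textbf{(R)} $\limsup_{t\to\infty}E\sup_{[t,t+1]}|e|^p\le o(1)|\omega_0|^p$ as $\eps\to0$.
\end{problem}
By the Borel--Cantelli lemma, (S) gives almost sure exponential decay when $\omega\equiv0$. Condition (R) makes the steady-state error vanish with either $\eps$ or $\omega_0$. For given $x_0,\omega_0$ and any $p>0$, the accuracy of a solution is
\[
\cE_p(\eps)=\av{|e|^p}^{1/p}.
\]
Our regulator has two layers. A coarse estimate of the state secures (S) and (R), and a saturated correction supplies the accuracy. Assumption~\ref{as:rank} is used in Subsections A--C.

\subsection{Coarse State Estimator}
Let $\beta=1/(6\cdot63^{n-1})$ and $\theta=1/\lfloor\eps^{-\beta}\rfloor$.

\begin{lemma}\label{le:coarse}
Suppose that $Gu$ is constant on $[0,\theta^5]$. There is a Borel function $\check x$ of $Gu$, $\omega_0$ and the samples in $[0,\theta^5]$, positively homogeneous of degree one and bounded by $\eps^{-c}$ times the largest modulus of its arguments, such that $|\check x-x_0|\prec\theta^3$ whenever $|\xi_0|+\sup|u|\le c$.
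\end{lemma}
\begin{proof}
Let $y^{(0)}=y$ and $y^{(j)}=HF^{j-1}(Fx+Gu+R\omega)$ for $j\ge1$. Then $dy^{(j)}=O_\prec(1)dt+y^{(j+1)}dW$.

Suppose that we have $Y=y^{(j)}+O_\prec(\alpha^{63})$, where $\alpha$ is a power of $\theta$. Put $V=|\dd_{\alpha^{21}}Y|$. Given $t$, let $t'$ maximise $V$ over the points $t+i\alpha^4$, $0\le i\le\alpha^{-2}$, and let $V'=V(t')$. Define $Y^+(t)=0$ if $V'=0$, and otherwise
\[
Y^+(t)=\sat_{2\alpha^{-2}V'}\left(\frac{\dd_{\alpha^7}(V^2)(t')^\top\,\dd_{\alpha^7}Y(t')}{2V'^2}\right).
\]
We claim that $Y^+=y^{(j+2)}+O_\prec(\alpha)$. By \eqref{eq:triv} and \eqref{eq:i2}, $V=|y^{(j+1)}|+O_\prec(\alpha^{21})$ and
\begin{equation}\label{eq:clip}
|y^{(j+2)}_t|=|\dd_\alpha y^{(j+1)}(t)|+O_\prec(\alpha)\le2\alpha^{-2}V'+O_\prec(\alpha).
\end{equation}
If $V'\le\alpha^3$, both $Y^+(t)$ and $y^{(j+2)}_t$ are $O_\prec(\alpha)$. Suppose that $V'>\alpha^3$. Up to $O_\prec(\alpha^7)$, the vectors in the numerator are $2y^{(j+1)}y^{(j+2)}\dd_{\alpha^7}W$ and $y^{(j+1)}\dd_{\alpha^7}W$, evaluated at $t'$. The numerator is thus $2V'^2y^{(j+2)}_{t'}+O_\prec(\alpha^7)$, and the quotient is $y^{(j+2)}_t+O_\prec(\alpha)$. By \eqref{eq:clip}, saturation preserves this estimate. This proves the claim.

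The held output approximates $y$ within $O_\prec(\sqrt\eps)$, and $\sqrt\eps\le\theta^{3\cdot63^{n-1}}$. Starting from it, apply the construction with $\alpha=\theta^{3\cdot63^{n-1-i}}$ for $i=1,\dots,n-1$. Using only samples in $[0,4\theta^6]$, we obtain, within $O_\prec(\theta^3)$, the numbers
\[
y_0^{(2i)}=HF^{2i}x_0+HF^{2i-1}(Gu+R\omega_0).
\]
By Assumption~\ref{as:rank}, these equations and $y_0=Hx_0$ can be solved for $x_0$. Each step is homogeneous and satisfies $|Y^+|\le4\alpha^{-44}\sup|Y|$.
\end{proof}

\subsection{Hybrid Regulator}
Divide time into \emph{epochs} of length $h=\eps\lceil\theta^4/\eps\rceil$. The last $\lceil\theta^5/\eps\rceil$ sampling intervals of an epoch form its \emph{probing window}. During an epoch the regulator stores a vector $\bar x$, initially zero. Let $\rho=|\bar x|+|\omega_0|$ and $\bar u=\cK(\bar x,\omega)$, with $\omega$ taken at the start of the epoch. The input is
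\begin{equation}\label{eq:reg}
u_t=\bar u+\sat_{\theta\rho}\big(\cK(\hat x_k,\omega(t_k))-\bar u\big),\qquad t\in[t_k,t_{k+1}),
\end{equation}
except that $u=\bar u$ in the probing window if $G\ne0$. At the end of the epoch, $\bar x$ is replaced by the estimate of Lemma~\ref{le:coarse} computed from the probing window. The fine estimates $\hat x_k$ are chosen later.

Let $\zeta=(\xi,\bar x)$ and $|\zeta|=|\xi|+|\bar x|$. We call the start of an epoch \emph{regular} if $|\bar x|\le2|\xi|$ at that time.

\begin{proposition}\label{pr:stab}
For any causal choice of the $\hat x_k$, the regulator \eqref{eq:reg} satisfies (S) and (R) for every stable $p$, with $o(1)=c\theta^{p/2}$. Moreover, for every $N$,
\begin{equation}\label{eq:irr}
\limsup_{j\to\infty}E\big[|\zeta_{jh}|^p\one\{jh\text{ is not regular}\}\big]=O(\eps^N).
\end{equation}
\end{proposition}
\begin{proof}
Condition on the past at the start of an epoch, call this time $0$, and scale so that $|\zeta_0|=1$. We have $|u|\le c|\zeta|$. By Lemma~\ref{le:coarse}, the value of $|\bar x-x|$ at the next start is $O_\prec(\theta^2)$ and has $L^q$ norm at most $\theta$ for small $\eps$. The same holds conditionally in each epoch, relative to the value of $|\zeta|$ at its start. The Burkholder and Gronwall inequalities then bound all moments of $\zeta$ on any fixed interval $[0,2T]$, uniformly in $\eps$. A union bound over the epochs gives
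\begin{equation}\label{eq:lock}
\sup_{[h,2T]}\big(|\bar x-x|+|\bar u-\cK\xi|\big)\prec\theta^2,\qquad\sup_{[h,2T]}|e|\prec\theta .
\end{equation}
Consequently $E\sup_{[h,2T]}|e|^p+E(\int_0^Te^2)^{p/2}\le\theta^{p/2}$ for small $\eps$. Take for $T$ a multiple of $h$ in $[T_0,T_0+1]$, with $T_0$ large and fixed. By \eqref{eq:iss}, after undoing the scaling,
\[
E|\zeta_T|^p\le\tfrac12|\zeta_0|^p+c|\omega_0|^p
\]
for small $\eps$. Iterating and using \eqref{eq:lock} yields (S) and (R).

With $|\zeta_0|=1$ we have $|\xi_h-\xi_0|\le\theta$ and $|\bar x_h-x_h|\le\theta$ w.o.p. On this event a regular start is followed by a regular one, and an irregular start at time $h$ forces $|\zeta_h|\le3\theta$. The expectations $m_j$ in \eqref{eq:irr} therefore satisfy $m_{j+1}\le(3\theta)^pm_j+O(\eps^N)E|\zeta_{jh}|^p$, which proves \eqref{eq:irr}.
\end{proof}

\subsection{Reconstruction of the Brownian Motion and Fine State Estimator}
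From any guess of the state, the samples of $y$ can be converted into estimated Brownian increments. In \cite{MS} a second output corrects the guess. We instead run many guesses and keep the one that best explains the quadratic variation of $y$.

Fix $g\in(0,\beta)$. Let $\eta$ be the power of two in $[\eps^g,2\eps^g)$ and let $\lambda=\eps^{1/4}\eta^{-5}$. Write $\Delta y_k=y_{t_{k+1}}-y_{t_k}$ and
\[
m_k(z)=Az+Bu_{t_k}+P\omega(t_k),\qquad\sigma_k(z)=Fz+Gu_{t_k}+R\omega(t_k),\qquad v_k(z)=H\sigma_k(z).
\]
At a sampling time $t_l$ the estimate $\hat x_l$ is computed as follows.

\emph{Step 1.} Let $\tilde v^2$ be the mean of the last $\eta^{-2}$ values of $(\Delta y_k)^2/\eps$, with $\tilde v\ge0$. If $\tilde v<\lambda\rho$, or if any operation of the procedure is undefined, let $\hat x_l$ be the point nearest to $\bar x$ with $H\hat x_l=y_{t_l}$ and $H(F\hat x_l+G\bar u+R\omega(t_l))=0$. Otherwise let $\kappa$ be the power of two with $\kappa\le\tilde v/\rho<2\kappa$. Set $\ell=\eta\kappa$, $i=l-\lceil\ell^2/\eps\rceil$ and $s=t_i$.

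\emph{Step 2.} With the values of $\bar x$ and $\rho$ at time $s$, take all $z_i\in\bar x+\rho\eps\mathbb Z^n$ such that
\[
|z_i-\bar x|\le\theta\rho,\qquad|Hz_i-y_s|\le\sqrt\eps\rho,\qquad\kappa\rho/2\le|v_i(z_i)|\le4\kappa\rho .
\]
From each of them run the observer
\begin{equation}\label{eq:obs}
z_{k+1}=z_k+m_k(z_k)\eps+\Gamma_k\big(\Delta y_k-Hm_k(z_k)\eps\big),\qquad i\le k<l.
\end{equation}
Here $\Gamma_k=\sigma_k(z_k)/v_k(z_k)$ if this vector exists and has norm at most $M/\kappa$, and $\Gamma_k=0$ otherwise. The constant $M$ is large and depends only on the system.

\emph{Step 3.} Let $\hat x_l=z_l$ for the first observer, in a fixed order, which minimises
\[
J=\max_{i<j\le l}\Big|\sum_{k=i}^{j-1}\big((\Delta y_k)^2-v_k(z_k)^2\eps\big)\Big|.
\]

\begin{lemma}\label{le:fine}
Let $t\ge2$. Condition on the past at the last start of an epoch before $t-\eta$, suppose that this start is regular, and scale so that $|\xi|=1$ there. Then $|\xi_t|=1+O_\prec(\sqrt\eta)$ and the following hold.

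(i) If $t$ is outside the probing windows, then $|e_t|\prec\sqrt\eps\,(\eta|v^*(\xi_t)|)^{-b}$ on the event $|v^*(\xi_t)|\ge\sqrt\theta$, where $b$ depends only on $n$.

(ii) If $n=2$ and $G=0$, then $|e_t|\prec\eta^{-2}\sqrt\eps+\lambda\one\{|v^*(\xi_t)|\le2\lambda\}$.
\end{lemma}
\begin{proof}
Let $t\in[t_l,t_{l+1})$. By \eqref{eq:i1} and \eqref{eq:lock}, both $|\xi|$ and $\rho$ are $1+O_\prec(\sqrt\eta)$ on $[t-\eta/2,t]$, and $\cK\xi-\bar u$ lies in the linear range of the saturation w.o.p. Hence $|e_t|\prec|\hat x_l-x_{t_l}|+\sqrt\eps$. By \eqref{eq:i2},
\[
\tilde v=|v^*(\xi_t)|(1+O_\prec(\eta))+O_\prec(\sqrt\eps/\eta+|G|\theta).
\]
In case (i) we thus have $\tilde v\ge\lambda\rho$ w.o.p. In case (ii), if $\tilde v<\lambda\rho$, then $|v^*(\xi_t)|\le2\lambda$ and $|\hat x_l-x_{t_l}|\le c\lambda$ w.o.p., because $H$ and $HF$ are independent.

It remains to study Steps 2 and 3. We fix $\kappa\in[\lambda/2,c]$ and one lattice index, so that the observer is adapted. There are polynomially many choices, so the bounds below hold for all of them at once. We use them on the event that $\kappa$ is selected and the initial point is admitted. Write $v_k=v_k(x_{t_k})$ and $v_k^z=v_k(z_k)$. On this event $v_k$ varies by $O_\prec(\ell+|G|\theta)$ over $[s,t_l]$. So, w.o.p., it has constant sign and $0.9\kappa\le|v_k|\le2.1\kappa$.

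\emph{Error equation.} Let $m_\tau,\sigma_\tau$ be the drift and the diffusion of $x$. Define $\delta$ by $\delta_s=x_s-z_i$ and, on $[t_k,t_{k+1})$,
\begin{equation}\label{eq:err}
d\delta_\tau=(I-\Gamma_kH)\big[(A\delta_{t_k}+m_\tau-m_{t_k})d\tau+(F\delta_{t_k}+\sigma_\tau-\sigma_{t_k})dW_\tau\big].
\end{equation}
Put $d_0=|\delta_s|+\sqrt\eps$. We have $|\Gamma_k|\le M/\kappa$, the window has length about $\eta^2\kappa^2$, and $m_\tau-m_{t_k}$ and $\sigma_\tau-\sigma_{t_k}$ are $O(\sqrt\eps)$ in every $L^q$. The Burkholder and Gronwall inequalities and \eqref{eq:i1} give
\begin{equation}\label{eq:hold}
\sup|\delta|\prec d_0,\qquad|\delta_\tau-\delta_{\tau'}|\prec\kappa^{-1}d_0\,(|\tau-\tau'|+\eps)^{1/2}.
\end{equation}
We have $d_0\le c\kappa$. In case (i) this follows from $d_0\le c\theta$, and in case (ii) from $|H\delta_s|+|HF\delta_s|\le c\kappa$. Hence $v_k-HF\delta_{t_k}$ varies by $o(\kappa)$, keeps its sign, and has modulus at least $\kappa/3$ w.o.p.

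When $\Gamma_k$ is not switched off, $(I-\Gamma_kH)\sigma_k(z_k)=0$ and $H\Gamma_k=1$. Comparing \eqref{eq:obs} with \eqref{eq:err}, we find by induction that w.o.p.\ $\Gamma_k$ is never switched off, $z_k=x_{t_k}-\delta_{t_k}$, and $H\delta$ is a constant of size $O(\sqrt\eps)$.

\emph{The selected observer.} Since $\Delta y_k=v_k\Delta W_k+O_\prec(\eps)$, we have
\[
(\Delta y_k)^2-v_k^2\eps=2v_k^2\int_{t_k}^{t_{k+1}}(W_\tau-W_{t_k})dW_\tau+O_\prec(\kappa\eps^{3/2}).
\]
By \eqref{eq:i1} and $\kappa^2\ge\sqrt\eps$, the partial sums of these terms are $O_\prec(\kappa^3\sqrt\eps)$. The lattice point nearest to $x_s$ is admitted w.o.p.\ and has $d_0\le2\sqrt\eps$. By \eqref{eq:hold} its score is $J\prec\kappa^3\sqrt\eps$, and so is the minimal score. Set
\[
\phi_\tau=HF\delta_\tau,\qquad\psi_\tau=2H\sigma_\tau-\phi_\tau,
\]
so that $\phi_{t_k}=v_k-v_k^z$ and $\psi_{t_k}=v_k+v^z_k$. For the selected observer we obtain
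\begin{equation}\label{eq:test}
\sum_{t_k\in I}\phi_{t_k}\psi_{t_k}\,\eps\prec\kappa^3\sqrt\eps\qquad\text{for all intervals }I\subset[s,t_l).
\end{equation}

\emph{Equal signs.} Suppose that $v_k$ and $v_k^z$ have the same sign. This is always so in case (i), where $d_0\le c\theta$ and $\kappa\ge\sqrt\theta/3$. Then $\psi_{t_k}$ has constant sign and modulus at least $\kappa/2$. By \eqref{eq:test}, a weighted mean of $\phi$ over any subinterval of length $\alpha^2\kappa^2$ is $O_\prec(\alpha^{-2}\sqrt\eps)$. Together with \eqref{eq:hold} this gives
\begin{equation}\label{eq:phi}
\sup|\phi|\prec\alpha^{-2}\sqrt\eps+\alpha d_0,\qquad\eps^{1/8}\le\alpha\le\eta.
\end{equation}
If $n=2$, then $d_0\le c(|\phi_s|+\sqrt\eps)$, and $\alpha=\eta$ yields $d_0\prec\eta^{-2}\sqrt\eps$.

For general $n$ we show that $d_0\prec\ell^{-b}\sqrt\eps$. Let $f_j=HF^j\delta$ and $\ell_j=\ell^{5^{n-j}}$. We may assume $\ell_1\ge\eps^{1/8}$, since otherwise the bound is trivial for large $b$. We claim that, for $1\le j<n$ and constants $b_j$ depending only on $n$,
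\begin{equation}\label{eq:ind}
|f_j|\prec\ell_jd_0+\ell^{-b_j}\sqrt\eps\quad\text{on }[s,s+2^{-j}\ell^2].
\end{equation}
For $j=1$ this is \eqref{eq:phi} with $\alpha=\ell_1$. By \eqref{eq:err}, $f_j$ has drift $O_\prec(d_0/\kappa)$ and diffusion coefficient
\[
f_{j+1}(t_k)-HF^j\Gamma_kf_1(t_k)+O_\prec(\sqrt\eps/\kappa).
\]
Apply \eqref{eq:i3} with $\dd_\alpha$, $\alpha=\ell_{j+1}^2$, and $b^\circ=f_{j+1}(\tau)$. Using \eqref{eq:hold}, and taking suprema over $[\tau,\tau+\alpha^2]$, we get
\[
|f_{j+1}(\tau)|\prec\alpha^{-2}\sup|f_j|+\kappa^{-1}\big(\alpha d_0+\sup|f_1|+\sqrt\eps\big).
\]
Each of $\alpha^{-2}\ell_j$, $\alpha/\kappa$ and $\ell_1/\kappa$ is at most $\ell_{j+1}$, which proves \eqref{eq:ind} by induction. Observability of $(H,F)$ now gives $d_0\prec\ell^5d_0+\ell^{-b}\sqrt\eps$, and the first term is absorbed. This proves (i).

\emph{Opposite signs.} Let $n=2$ and $G=0$, and suppose that the selected $v_k^z$ and $v_k$ have opposite signs. Now $\phi_{t_k}$ has constant sign and modulus at least $\kappa/2$. By \eqref{eq:test}, a weighted mean of $\psi$ over any subinterval of length $\alpha^2\kappa^2$, $\eta^3\le\alpha\le\eta$, is $O_\prec(\alpha^{-2}\sqrt\eps)$. Note that $\sqrt\eps\le4\eta^{10}\kappa^2$.

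The process $\psi$ has drift $O_\prec(1)$. We have $HF\sigma_k(z_k)=HF\Gamma_kv_k^z$ and $F^2=(\tr F)F-(\det F)I$. Up to $O_\prec(\sqrt\eps/\kappa)$, the diffusion coefficient of $\psi$ is therefore
\begin{equation}\label{eq:psi}
2HF\sigma_{t_k}-HF^2\delta_{t_k}+HF\Gamma_k\phi_{t_k}=HF^2\delta_{t_k}+HF\Gamma_k\psi_{t_k}=(\tr F)\phi_{t_k}+HF\Gamma_k\psi_{t_k}+O(\sqrt\eps).
\end{equation}
Let $\Psi=\sup|\psi|$. With $\alpha=\eta$, \eqref{eq:i1} gives $\Psi\prec\eta\kappa^2+\eta\Psi$, hence $\Psi\prec\eta\kappa^2$. By \eqref{eq:hold} and \eqref{eq:psi}, the diffusion coefficient of $\psi$ is then $(\tr F)\phi_s+O_\prec(\eta\kappa)$. With $\alpha=\eta^3$, \eqref{eq:i1} improves the bound to $\Psi\prec\eta^3\kappa^2$. Finally, \eqref{eq:i3} with $N=\eta^{-2}$ gives
\[
|\tr F|\,\kappa/2\le|(\tr F)\phi_s|\prec\eta^{-2}\kappa^{-1}\Psi+\eta\kappa\prec\eta\kappa .
\]
As $\tr F\ne0$, this case does not occur w.o.p., which proves (ii).
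\end{proof}

\subsection{Solution to the Approximate Problem}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:S} and~\ref{as:nr} hold.

(a) Under Assumption~\ref{as:rank}, the regulator \eqref{eq:reg} solves Problem~\ref{pr}. If $H$ is excited by $\omega_0$, there is $p_0>0$ such that, for every $\gamma>0$, a sufficiently small $g$ gives
\[
\cE_p(\eps)\le\eps^{1/2-\gamma}\qquad\text{for all }p\le p_0\text{ and all small }\eps.
\]

(b) If $C$ is excited by $\omega_0$, every solution of Problem~\ref{pr} satisfies $\cE_p(\eps)\ge c_p\sqrt\eps$ for every $p>0$ and all small $\eps$. This remains true if the whole state is sampled.
\end{theorem}
\begin{proof}
(a) Solvability is Proposition~\ref{pr:stab}. Fix a stable $p_1$ and let $V_t=|v^*(\xi_t)|/|\xi_t|$. If $V_t\le\mu$, then $|\xi_t|>\mu^{-1/2}$, or $|x_t-x_t^*|>\mu^{1/2}$, or $|v^*(\xi^*_t)|\le c\mu^{1/2}$. Proposition~\ref{pr:stab}, \eqref{eq:iss2}, Markov's inequality and Lemma~\ref{le:small} give an $a\in(0,1)$, independent of $g$, such that
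\begin{equation}\label{eq:ball}
\av{\one\{V\le\mu\}}\le c\mu^a\qquad\text{for }\mu\ge\sqrt\theta.
\end{equation}
Let $p\le p_1/2$. The probing windows fill a fraction $O(\theta)$ of the time. Irregular starts and the exceptional events of Lemma~\ref{le:fine} contribute $O(\eps^N)$ to $\av{|e|^p}$, by \eqref{eq:irr} and the conditional moment bounds on $\zeta$. Outside these events $|e_t|\le|\xi_t|$ by \eqref{eq:lock}. Lemma~\ref{le:fine}(i) therefore yields
\[
\av{|e|^p}\le c\big(\sqrt\eps\,\eta^{-b-1}\big)^p\av{|\xi|^pV^{-bp}\one\{V\ge2\sqrt\theta\}}+c\av{|\xi|^p\one\{V<2\sqrt\theta\}}+c\theta .
\]
Use the Cauchy--Schwarz inequality and \eqref{eq:ball}. If $2bp<a$, a dyadic decomposition in $V$ bounds the first average by a constant. The second is at most $c\theta^{a/2}$, which is $O(\eps^{p/2})$ if $p\le a\beta$. With $p_0=\min\{p_1/2,\,a/(4b),\,a\beta\}$ we obtain $\cE_{p_0}\le c\eps^{1/2-(b+1)g}$. Take $(b+1)g<\gamma$ and note that $\cE_p$ is nondecreasing in $p$.

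(b) For $t\in[t_k+\eps/2,t_{k+1})$ write
\[
e_t=\big(Cx_{t_k}+Du_t+Q\omega(t)\big)+C\sigma^*(\xi^*_{t_k})(W_t-W_{t_k})+r_t .
\]
The first term is $\fF_{t_k}$-measurable. The remainder $r_t$ is the integral of the drift of $Cx$ plus $\int_{t_k}^tC(\sigma_\tau-\sigma^*(\xi^*_{t_k}))dW_\tau$. Since $\sigma_\tau-\sigma^*(\xi_\tau^*)=F_\pi(x_\tau-x^*_\tau)+Ge_\tau/D$, conditions (S), (R) and \eqref{eq:iss2} imply
\[
\lim_{\eps\to0}\limsup_{t\to\infty}\PP(|r_t|>\mu\sqrt\eps)=0\qquad\text{for every }\mu>0.
\]
By Lemma~\ref{le:small}, there is $c_1>0$ such that, for small $\eps$, $|C\sigma^*(\xi^*_{t_k})|\ge c_1$ with time-averaged probability at least $0.9$. The increment $W_t-W_{t_k}$ is Gaussian, independent of $\fF_{t_k}$, and has variance at least $\eps/2$. Hence $\av{\one\{|e|\ge c\sqrt\eps\}}\ge1/4$ for some $c>0$ and all small $\eps$.
\end{proof}

\section{Accuracy in Mean Square}\label{sec:ms}
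In this section $G=0$. Near a zero of $v^*$, the noise moves the state along a curve on which $y$ has an extremum. We show that the samples cannot tell the two sides apart until the state is at distance about $\eps^{1/4}$ from the extremum.

\begin{definition}
A \emph{steady-state law} is a weak limit point of $T^{-1}\int_0^T\mathrm{Law}(\xi_t^*)dt$ as $T\to\infty$. A \emph{fold} is a point $\xi^\circ$ at which $H\sigma^*=0$, $HF\sigma^*\ne0$ and $C\sigma^*\ne0$.
\end{definition}

\subsection{A Lower Bound}
At a fold the vector field $\cF\xi$ is transversal to the hyperplane $\{v^*=0\}$. Near $\xi^\circ$ we may thus write $\xi=e^{\cF w}q$, with $q$ in the hyperplane and $w\in\R$. By It\^o's formula,
\begin{equation}\label{eq:chart}
dq=f_1(q,w,u)dt,\qquad dw=f_2(q,w,u)dt+dW,\qquad y=Y(q,w),\qquad e=Z(q,w)+Du,
\end{equation}
with smooth functions such that $Y_w(q,0)=0$. Let $\mathcal B_j=\{|q-\xi^\circ|<jr_0,\ |w|<jr_0\}$, with $r_0$ so small that $Y_{ww}$ and $Z_w$ do not vanish on the closure of $\mathcal B_3$. Choose $M_0$ such that $|u|\le M_0$ whenever $\xi\in\mathcal B_3$ and $|e|\le1$.

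Given a sampled regulator and a sampling time at which $\xi\in\mathcal B_1$, define the \emph{modified loop} from that time on by extending the functions in \eqref{eq:chart} from $\mathcal B_3$ to bounded functions with bounded derivatives, and replacing $u$ by $\sat_{M_0}u$. It agrees with the true loop until the first time $\tau_0$ at which $|e|>1$ or $\xi\notin\mathcal B_3$. Fix $h_0<1$ so small that $q$ moves by less than $r_0$ in time $2h_0$.

\begin{lemma}\label{le:refl}
There is a constant $b_0$ such that the following holds for all small $g>0$ and all small $\eps$, with $\eta=\eps^g$ and $r=\eps^{1/4}\eta^{b_0}$. Suppose that $|w|\le\sqrt\eps$ at a sampling time $t_j$ within time $h_0$ of the start of the modified loop, and let $t-t_j\in[r^2,2r^2]$. Then, with conditional probability at least $c\sqrt\eps/r$ given $\fF_{t_j}$, the modified loop satisfies
\begin{equation}\label{eq:event}
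|e_t|\ge c\eta r\quad\text{and}\quad|w_{t_k}|>\sqrt\eps\ \text{ for all }t_k\in(t_j,t].
\end{equation}
\end{lemma}
\begin{proof}
Shift time so that $t_j=0$ and $W_0=0$, and let $N=\lceil t/\eps\rceil$. We write $X=\widetilde O(X')$ if $|X|\le\eta^{-c}X'$, with $c$ independent of $b_0$ and $g$. A subscript $k$ denotes evaluation at $t_k$.

\emph{A set of excursions.} Let $\mathcal S_0$ be the event on which
\begin{enumerate}
\item $W_\eps\in[9\sqrt\eps,10\sqrt\eps]$ and $W_\tau\ge8\sqrt\eps$ on $[\eps,4r^2]$;
\item $W_\tau\ge2\eta\sqrt\tau$ on $[\eps,3r^2]$;
\item $|W_\tau-W_{\tau'}|\le\eta^{-1}(|\tau-\tau'|+\eps)^{1/2}$ on $[0,4r^2]$.
\end{enumerate}
By the reflection principle, 1) has probability at least $c\sqrt\eps/r$. If 1) holds and 2) fails in $[\tau,2\tau]$, the path stays positive from $\eps$ until $\tau$, and then for a further time $r^2$ from a height below $3\eta\sqrt\tau$. This has probability at most $c\sqrt{\eps/\tau}\cdot\eta\sqrt\tau/r$. There are $O(\log(1/\eps))$ dyadic values of $\tau$, and 3) holds w.o.p. Hence $\PP(\mathcal S_0)\ge c\sqrt\eps/r$. Since $w_\tau=w_0+W_\tau+O(\tau)$, on $\mathcal S_0$ we have
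\[
\max\{4\sqrt\eps,\eta\sqrt\tau\}\le w_\tau=\widetilde O(\sqrt\tau),\qquad\eps\le\tau\le3r^2 .
\]

\emph{A second path with the same samples.} Decompose $W$ into its increments $\Delta_k$ over the sampling intervals and the independent Brownian bridges on them. With the past and the bridge fixed, \eqref{eq:chart} is an ordinary integral equation, and $\partial w_{k+1}/\partial\Delta_k=1+O(\eps)$, $\partial q_{k+1}/\partial\Delta_k=O(\eps)$. As $|Y_w|$ is comparable with $|w|$,
\begin{equation}\label{eq:jac}
\partial y_{k+1}/\partial\Delta_k=Y_w(q_{k+1},w_{k+1})(1+O(\sqrt\eps))\qquad\text{if }\sqrt\eps\le|w_{k+1}|\le r_0.
\end{equation}
To a path in $\mathcal S_0$ we associate a primed path with the same bridges and initial state. Its increments $\Delta_k'$, $k<N$, are chosen successively so that
\[
y'_{k+1}=y_{k+1},\qquad-2w_{k+1}\le w'_{k+1}\le-w_{k+1}/2 .
\]
This is possible for the following reason. The earlier samples agree, so both paths receive the same input up to $t_{k+1}$. For any $w'_{k+1}$ in the stated range, $w'=\widetilde O(\sqrt{t_{k+1}})$ on $[0,t_{k+1}]$, and so $q-q'=\widetilde O(t_{k+1}^{3/2})$ by Gronwall's lemma. At time $t_{k+1}$ we then have
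\[
y'-y=\tfrac12Y_{ww}(q,0)(w'^2-w^2)+\widetilde O(t_{k+1}^{3/2}).
\]
This changes sign over the range and is monotone by \eqref{eq:jac}. Its unique zero satisfies $w_{k+1}+w'_{k+1}=\widetilde O(t_{k+1})$. Hence, writing $Y_w=Y_w(q_k,w_k)$ and $Y'_w=Y_w(q'_k,w'_k)$ for $k\ge1$,
\[
Y_w+Y_w'=\widetilde O(t_k),\qquad a_k:=-Y_w/Y_w'-1=\widetilde O(r).
\]

\emph{Comparison of the increments.} Let $k\ge1$, $\chi=w_{k+1}-w_k$, and let $\bar Y$ be the mean of $Y_w(q_k,\cdot)$ between $w_k$ and $w_{k+1}$. Define $\chi'$ and $\bar Y'$ likewise. The contributions of the motions of $q$ and $q'$ to the common output increment differ by $\widetilde O(\eps\sqrt{t_k})$, so
\[
\bar Y\chi-\bar Y'\chi'=\widetilde O(\eps\sqrt{t_k}).
\]
Also $\chi=\widetilde O(\sqrt\eps)$, $1/\bar Y'=\widetilde O(t_k^{-1/2})$ and $\bar Y+\bar Y'=\widetilde O(t_k)$. It follows that $\chi+\chi'=\widetilde O(\sqrt{\eps t_k})$. By Taylor's formula, $\bar Y+\bar Y'=Y_w+Y_w'+\widetilde O(\sqrt{\eps t_k})$ and $\bar Y'=Y_w'+\widetilde O(\sqrt\eps)$. Therefore $\bar Y/\bar Y'=-1-a_k+\widetilde O(\sqrt\eps)$, and
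\begin{equation}\label{eq:inc}
\Delta_k'=-(1+a_k)\Delta_k+\widetilde O(\eps).
\end{equation}
For $k=0$ we only need $|\Delta_0|+|\Delta_0'|\le c\sqrt\eps$.

\emph{Comparison of the probabilities.} By \eqref{eq:jac}, the map $W\mapsto W'$ is injective and $|\partial\Delta_k'/\partial\Delta_k|=(1+a_{k+1})(1+O(\sqrt\eps))$. We change the variables $\Delta_k$ one at a time, for which measurable dependence on the earlier variables suffices. The map multiplies Gaussian measure by a factor whose logarithm is, by \eqref{eq:inc},
\[
\sum_{k<N}\Big(\log\Big|\frac{\partial\Delta'_k}{\partial\Delta_k}\Big|+\frac{\Delta_k^2-\Delta_k'^2}{2\eps}\Big)=O(1)+\sum_{k=1}^{N-1}a_k\Big(1-\frac{\Delta_k^2}\eps\Big)+\widetilde O\big(N(r^2+\sqrt\eps)\big).
\]
The last term is $\widetilde O(\eta^{2b_0})$. Set $a_k=0$ if one of 1)--3) has been violated by time $t_k$. Then $a_k$ is $\fF_{t_k}$-measurable, and the sum on the right is a martingale. By Burkholder's inequality it is $\widetilde O(r\sqrt N)=\widetilde O(\eta^{2b_0})$ w.o.p. For large $b_0$ we thus obtain $\mathcal S\subset\mathcal S_0$, with $\PP(\mathcal S)\ge c\sqrt\eps/r$, such that the image of every Borel set $\mathcal S_1\subset\mathcal S$ has probability at least $c\PP(\mathcal S_1)$.

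A path in $\mathcal S$ and its image both satisfy the second condition in \eqref{eq:event}. They have the same $u_t$, while $w_t-w'_t\ge\eta r$ and $q_t-q'_t=\widetilde O(r^3)$. Since $Z_w\neq0$, we get $|e_t-e'_t|\ge c\eta r$, so one of the two satisfies \eqref{eq:event}. Thus either \eqref{eq:event} holds on half of $\mathcal S$, or it holds on the image of half of $\mathcal S$.
\end{proof}

\begin{theorem}\label{th:fold}
Let Assumptions~\ref{as:S} and~\ref{as:nr} hold, let $G=0$, and suppose that the support of a steady-state law contains a fold. Then every solution of Problem~\ref{pr} satisfies, for all $p,\gamma>0$ and all small $\eps$,
\[
\cE_p(\eps)\ge\eps^{\frac14+\frac1{4p}+\gamma}.
\]
In particular, $\cE_2(\eps)\ge\eps^{3/8+\gamma}$.
\end{theorem}
\begin{proof}
Start the modified loop at a sampling time $s$, on the event $\xi_s\in\mathcal B_1$. Let $\mathcal J$ count the sampling times in $[s,s+h_0]$ before $\tau_0$ at which $|w|\le\sqrt\eps$, with $\mathcal J=0$ off this event. For fixed $t$, the events \eqref{eq:event} belonging to different such times are disjoint. The modified and true errors agree before $\tau_0$, and none of these events concerns a time beyond $\tau_0+2r^2$. Lemma~\ref{le:refl} therefore gives, for the true loop,
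\begin{equation}\label{eq:count}
\int_s^{s+2h_0}\PP(|e_t|\ge c\eta r)dt\ge c\sqrt\eps\,r\,E\mathcal J-2r^2 .
\end{equation}

A Brownian motion started in $(-r_0,r_0)$ has probability at least $c$ of staying in $(-2r_0,2r_0)$ for time $h_0$ and lying in $[-\sqrt\eps,\sqrt\eps]$ at $c/\sqrt\eps$ or more sampling times. Indeed, the number of such times has mean at least $c/\sqrt\eps$ on the event of staying, and second moment $O(1/\eps)$. Since $f_2$ is bounded, Girsanov's theorem gives the same statement for $w$ in the modified loop. Hence
\[
E\mathcal J\ge c\,\eps^{-1/2}\Big(c\,\PP(\xi_s\in\mathcal B_1)-\PP\big(\sup_{[s,s+1]}|e|>1\big)\Big).
\]
Average over the sampling times $s\le T$, along the sequence of $T$ which defines the steady-state law. By (R), \eqref{eq:iss2} and the hypothesis on the support, the average of the first probability is bounded below for small $\eps$, and that of the second tends to zero with $\eps$. Then \eqref{eq:count} gives $\av{\one\{|e|\ge c\eta r\}}\ge cr$, so $\cE_p\ge c\eta r^{1+1/p}$. It remains to take $g$ small.
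\end{proof}

\subsection{Sharpness for Planar Systems}
\begin{theorem}\label{th:plane}
Let $n=2$, $G=0$, $S=0$ and $D\neq0$, and let $p=2$ be stable. Suppose that the eigenvalues of $F$ are neither real nor imaginary, that $C$ and $H$ are linearly independent, and that $H$ is excited by $\omega_0$. Then, for every $\gamma>0$:

(a) with $g$ small enough, the regulator \eqref{eq:reg} solves Problem~\ref{pr} with $p=2$ and has $\cE_2(\eps)\le\eps^{3/8-\gamma}$ for small $\eps$;

(b) every solution of Problem~\ref{pr} has $\cE_2(\eps)\ge\eps^{3/8+\gamma}$ for small $\eps$.
\end{theorem}
\begin{proof}
Mean-square stability implies Assumption~\ref{as:nr}. Neither $F$ nor $F^2$ has a real eigenvector, so Assumption~\ref{as:rank} holds. In the coordinate $\sigma=Fx^*+R\omega_0$ the ideal loop is
\[
d\sigma=(FA_\pi F^{-1}\sigma+n_0)dt+F\sigma\,dW
\]
for a constant vector $n_0$. Excitation gives $n_0\ne0$, since otherwise $\sigma\equiv0$ would be a solution. By mean-square stability the averaged laws converge to the unique invariant law $\pi$.

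(b) The support of $\pi$ contains a point $\sigma\ne0$. By the support theorem \cite{SV}, it is invariant under the Stratonovich equation with $W$ replaced by any smooth path. Being closed, it is therefore invariant under $e^{Fw}$ for all $w\in\R$. This flow rotates $\sigma$ through $\ker H$. At a nonzero point of $\ker H$ we have $HF\sigma\ne0$ and $C\sigma\ne0$, so Theorem~\ref{th:fold} applies.

(a) We first show that, for small $\mu$,
\begin{equation}\label{eq:dens}
\av{|\xi^*|^2\one\{|v^*(\xi^*)|\le\mu|\xi^*|\}}\le c\mu .
\end{equation}
Here $|\xi^*|$ is comparable with $1+|\sigma|$. At $\sigma=0$ the Stratonovich drift is $n_0$ and its bracket with the field $F\sigma$ is $\pm Fn_0$. These vectors span $\R^2$. By H\"ormander's theorem \cite{Hor}, the stationary Fokker--Planck operator is hypoelliptic near $0$, so $\pi$ has a bounded density on a disc $|\sigma|\le r_1$. This disc contributes $O(\mu)$ to \eqref{eq:dens}.

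Outside the disc, the event in \eqref{eq:dens} confines the polar angle of $\sigma$ to two arcs of length $O(\mu)$. Choose a smooth periodic function $\varpi$ with $|\varpi|+|\varpi'|\le c\mu$, $\varpi''\ge-c\mu$ everywhere, and $\varpi''\ge1$ on the arcs. Let $U$ be the product of $|\sigma|^2\varpi(\arg\sigma)$ and a smooth nonnegative radial cut-off which vanishes near $0$ and equals $1$ outside the disc. The diffusion coefficient of $\arg\sigma$ is bounded away from zero, because $F$ has no real eigenvector. So the generator applied to $U$ is at least
\[
c^{-1}|\sigma|^2\one\{|\sigma|\ge r_1,\ \arg\sigma\text{ in the arcs}\}-c\mu(1+|\sigma|^2).
\]
Its expected time average tends to zero, since $EU(\sigma_t)$ is bounded. This proves \eqref{eq:dens}.

As in the proof of Theorem~\ref{th:main}, Proposition~\ref{pr:stab} and Lemma~\ref{le:fine}(ii) give
\[
\av{e^2}\le c\eps\eta^{-5}+c\lambda^2\eta^{-1}\av{|\xi|^2\one\{|v^*(\xi)|\le3\lambda|\xi|\}}.
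\]
Let $\mu=\lambda/\eta$. On the event in the last average, either $|\xi|\le|x-x^*|/\mu$, or $|\xi|\le2|\xi^*|$ and $|v^*(\xi^*)|\le c\mu|\xi^*|$. By \eqref{eq:dens} and Lemma~\ref{le:iss},
\[
\av{e^2}\le c\eps\eta^{-5}+c\lambda^3\eta^{-2}+c\eta\av{e^2}.
\]
The left side is finite by (S), so $\av{e^2}\le c\eps^{3/4}\eta^{-17}$. Take $17g<2\gamma$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{th:plane}, two independent outputs determine $x_{t_k}$. The held input $u=\cK\xi_{t_k}$ gives $E\int_0^Te^2\le c_T\eps|\xi_0|^2$, hence mean-square stability by \eqref{eq:iss} and $\cE_2\le c\sqrt\eps$. This order is optimal by Theorem~\ref{th:main}(b), as $(C,F)$ is observable and $n_0\ne0$. For these systems the second output is thus unnecessary for solvability, but it raises the mean-square exponent from $3/8$ to $1/2$.
\end{remark}

\section{Examples}\label{sec:ex}
The circuit studied in \cite{MS} has $(F,G,R)=0.01(A,B,P)$, $C=[20\ 0\ 0]$, $D=20$ and
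\[
A=\begin{bmatrix}-100&5&-5\\-100&-100&0\\50&0&-12.5\end{bmatrix},\qquad
A_\pi=\begin{bmatrix}0&5&-5\\0&-100&0\\50&0&-12.5\end{bmatrix}.
\]
Suppose that only the first capacitor voltage is sampled, so $H=[0\ 1\ 0]$. The pair $(H,A)$ is observable. Since $A$ is Hurwitz, it is a polynomial in $A^2$, and Assumption~\ref{as:rank} follows. The eigenvalues $z$ of $A_\pi$ are $-100$ and the roots of $z^2+12.5z+250$. They satisfy $\mathrm{Re}(z-10^{-4}z^2/2)<0$, which gives Assumption~\ref{as:nr} because $F_\pi=0.01A_\pi$.

Along the ideal loop, $d\sigma^*=A_\pi\sigma^*(dt+0.01dW)+0.01(P-BQ/D)S\omega\,dt$. The second component obeys a scalar equation forced by the $50$~Hz disturbance, so $H$ is excited. If $C\sigma^*\equiv0$, successive diffusion coefficients and the observability of $(C,A_\pi)$ give $\sigma^*\equiv0$, which we have just excluded. So $C$ is excited too. By Theorem~\ref{th:main}, this one voltage gives the optimal exponent $1/2$ for small $p$.

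For the mean-square result, take $\omega\equiv1$, $G=P=R=0$, $D=1$, $Q=-1$ and
\[
A=\begin{bmatrix}-2&0\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\3\end{bmatrix},\quad F=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad C=[0\ 1],\quad H=[1\ 0].
\]
Then $A_\pi=-2I$ and $F^\top F=2I$, so $p=2$ is stable. The eigenvalues of $F$ are $1\pm i$, and $n_0=FB\ne0$, so $H$ is excited. By Theorem~\ref{th:plane} the optimal mean-square exponent is $3/8$. The hypotheses persist under small perturbations of the data which keep $G=0$ and $S=0$.

\section{Conclusions}\label{sec:con}
For non-resonant systems satisfying the rank and excitation conditions, one sampled output achieves, in low-order moments, the same error exponent $1/2$ as samples of the full state. When the control does not enter the diffusion, a fold at steady state limits the mean-square exponent to $3/8$, and this value is exact for the planar class of Theorem~\ref{th:plane}.

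We have not determined the optimal mean-square exponent for $n\ge3$ or for $G\ne0$, nor removed the factors $\eps^{\pm\gamma}$. The regulator serves to establish attainability: it runs polynomially many observers in $1/\eps$, and our proofs require extremely small sampling periods.

\end{document}
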